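# Error Inflation and the Sign of Cross-Validation Bias in Predictive Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In predictive optimization, a strategy is chosen by maximizing an objective whose parameter is estimated from data. Cross-validation is usually regarded as a pessimistic way to evaluate this strategy, because withholding data seems to inflate the estimation error. This paper asks for which data distributions that reasoning is valid. We first show that one error is at least as harmful as another in every optimization problem if and only if it is distributed as the other times a random factor of at least one. For sample means of log-concave data, we then prove that cross-validation is pessimistic in every problem if and only if the distribution is *elliptical*. Ellipticity remains necessary under exponential tails, but not under stretched exponential tails of any exponent below one. Finally, we determine how large the failure can be. For independent, identically skewed coordinates, it sets in when the dimension is comparable to the sample size. Far beyond that point, cross-validation can report nearly the optimal value for the worst feasible strategy.

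## 1. Introduction

Prices and portfolios are often chosen by estimating a parameter $\theta^*$ and maximizing the objective $f(z,\hat\theta)$ built from the estimate. The maximized value overstates the true value of the chosen strategy (Michaud, 1989; Smith & Winkler, 2006). A user who must commit resources would often prefer an evaluation that errs on the low side.

Ito et al. (2018) proposed two corrections. One is cross-validation, which they describe as having a pessimistic bias. The other follows the optimal value along the path $\theta^*+\gamma\delta$, where $\delta=\hat\theta-\theta^*$. One version of it uses a subsample of the data to imitate the inflated error $\gamma\delta$. Both thus draw on the idea that *removing data acts like inflating the error*. This is exact for Gaussian sample means, for which Gupta et al. (2021) exhibit a substantial pessimistic bias. For other distributions it rests on a normal approximation.

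It is known that more data can be harmful. Loog et al. (2019) give examples for empirical risk minimization, and Peng et al. (2015) do so for selection among unequally sampled alternatives. Positive results concern restricted losses, such as those with symmetric convex sublevel sets (Proschan, 1965; Olkin & Tong, 1988) or Kullback–Leibler divergences in particular families (Sellke & Yin, 2025). To our knowledge, no earlier work identifies the distributions for which cross-validation is pessimistic *whatever the optimization problem*. We do so in three steps.

First, we prove that error inflation, by a possibly random factor, is the only change of error distribution that never helps an optimizer. We also give an exact formula for the largest possible benefit of any other change.

Second, we show that a distribution with an exponential moment guarantees pessimism only if it is elliptical. Otherwise a problem with three strategies is a counterexample. For log-concave distributions, ellipticity is also sufficient. The tail condition is essential: for each $\beta<1$ we construct a non-elliptical noise $\xi$ with $\mathbb E e^{|\xi|^\beta}<\infty$ that guarantees pessimism.

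Third, for $d$ i.i.d. coordinates and $N$ samples, we find the limiting worst-case optimism of cross-validation. It has a transition at $d\asymp N^{m-2}$, where $m\ge3$ is the order of the first nonzero higher cumulant.

Section 2 fixes the setting. Sections 3, 4 and 5 prove the three results in turn.

## 2. Predictive Optimization

Let $d\ge2$. A *problem* consists of a compact metric space $Z$ of strategies and an objective
$$f(z,\theta)=\theta^\top a(z)+b(z),$$
where $a:Z\to\mathbb R^d$ and $b:Z\to\mathbb R$ are continuous. An *instance* is a problem together with a true parameter $\theta^*$. Let $z(\theta)$ be a measurable choice of maximizer of $f(\cdot,\theta)$. The *regret* caused by an error $x$ is
$$R(x)=\max_z f(z,\theta^*)-f(z(\theta^*+x),\theta^*).$$
It lies in $[0,D]$, where $D=\max_z f(z,\theta^*)-\min_z f(z,\theta^*)$.

The function $F(\theta)=\max_z f(z,\theta)$ is convex. Wherever it is differentiable, all maximizers share the same $a(z)$ and $b(z)$. Our errors will have densities, so the treatment of ties is immaterial.

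The data are $x_i=\theta^*+\xi_i$, where the $\xi_i$ are independent copies of a *noise* $\xi$ with mean zero and density $p$. The estimator $\hat\theta$ is the sample mean, and $\hat z=z(\hat\theta)$. We write $\delta_N$ for the error of the mean of $N$ samples and put $Y_N=\sqrt N\,\delta_N$.

Let $K\ge2$ divide $N$, and set $n=N(K-1)/K$. In $K$-fold cross-validation, a strategy is computed from $n$ samples and evaluated at the mean of the others. The $K$ evaluations are averaged to give $\rho_{CV}$. By independence of the folds (Ito et al., 2018, Eq. (6)), the bias is
$$B_{N,K}:=\mathbb E[\rho_{CV}]-\mathbb E[f(\hat z,\theta^*)]=\mathbb E R(\delta_N)-\mathbb E R(\delta_n).\tag{1}$$
We call the noise *conservative* if $B_{N,K}\le0$ for all instances and all $N,K$. Since $K=N$ is allowed, this says that an additional sample never increases the expected regret.

**Example 1 (Two strategies).** With two strategies, the expected regret has the form $D\,\mathbb P(u^\top\delta_N>D)$. For symmetric log-concave noise, this is nonincreasing in $N$ (Proschan, 1965).

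**Example 2 (Three strategies).** Let $\xi$ be uniform on $[-1,1]^2$, which is symmetric and log-concave. Let $b=0$, let $a$ take the values $(1,0)$, $(0,2)$, $(0,-2)$, and let $\theta^*=(-0.1,0)$. Only the first strategy is suboptimal. With $L=0.9$, it is chosen from one sample and from two samples with respective probabilities
$$\int_0^L\frac y4\,dy=\frac{L^2}8,\qquad \int_0^L(L-y)\Big(y-\frac{y^2}4\Big)dy=\frac{L^3}6-\frac{L^4}{48}.$$
Table 1 shows that $B_{2,2}>0$. By Proposition 4 below, no such example exists if the square is replaced by a disc.

*Table 1. Optimistic cross-validation in Example 2.*

| | One sample | Two samples |
|---|---|---|
| Probability of the suboptimal strategy | 0.10125 | 0.10783 |
| Expected true value | −0.010125 | −0.010783 |

## 3. Comparison of Estimation Errors

### 3.1. Necessity of Error Inflation

We begin with a standard exchange argument.

**Proposition 1.** *Let $\gamma>1$, $z=z(\theta^*+x)$ and $z'=z(\theta^*+x')$. Then*
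$$(\gamma-1)\big(R(x)-R(x')\big)\le\big(a(z)-a(z')\big)^\top(\gamma x-x').\tag{2}$$
*In particular, $R(x)\le R(\gamma x)$.*

*Proof.* Put $v=a(z)-a(z')$. Optimality of $z$ gives $R(x)-R(x')\le v^\top x$, and optimality of $z'$ gives $R(x)-R(x')\ge v^\top x'$. Multiply the first inequality by $\gamma$ and subtract the second. □

Call $\delta'$ an *inflation* of $\delta$ if the two can be coupled so that $\delta'=\Gamma\delta$ for a random scalar $\Gamma\ge1$, which may depend on $\delta$. Define
$$\mathcal E(\delta,\delta')=\sup\frac{\mathbb ER(\delta)-\mathbb ER(\delta')}{D},$$
where the supremum is over all instances with $D>0$.

**Proposition 2 (Comparison of errors).** *If $\delta$ and $\delta'$ have densities, then*
$$\mathcal E(\delta,\delta')=\min_{\text{couplings}}\ \mathbb P\big(\delta'\notin\{\gamma\delta:\gamma\ge1\}\big).\tag{3}$$
*The supremum is unchanged if $Z$ is required to be finite. In particular, $\mathbb ER(\delta)\le\mathbb ER(\delta')$ in every instance if and only if $\delta'$ is an inflation of $\delta$.*

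*Proof.* The inequality "$\le$" follows from Proposition 1 and $0\le R\le D$.

For the converse we use Strassen's theorem (Strassen, 1965; Villani, 2003, Theorem 1.27). For a nonempty closed relation $\mathcal C$, it states that
$$\min_{\text{couplings}}\mathbb P\big((\delta,\delta')\notin\mathcal C\big)=\sup_{A\text{ closed}}\big\{\mathbb P(\delta\in A)-\mathbb P(\delta'\in A^\uparrow)\big\},$$
where $A^\uparrow=\{x':(x,x')\in\mathcal C\text{ for some }x\in A\}$. Let $\mathcal C$ consist of the pairs for which $x$ lies on the segment $[0,x']$. Since $\delta\neq0$ almost surely, the left side is the minimum in (3). By inner regularity, we may restrict to nonempty compact sets $A$ that avoid the origin. For these, $A^\uparrow=\{\gamma y:y\in A,\ \gamma\ge1\}$.

Fix such an $A$ and an integer $j\ge1$. Take $\theta^*=0$ and two families of strategies:

- for each unit vector $u$, a good strategy with $a=ju$ and $b=0$;
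- for each $y\in A$, a bad strategy with $a=(j+1/|y|)\,y/|y|$ and $b=-1$.

Then $D=1$. At the estimate $x$, the best bad strategy exceeds the best good one by $g_j(x)-1$, where
$$g_j(x)=\max_{y\in A}\Big\{\frac{x^\top y}{|y|^2}-j\Big(|x|-\frac{x^\top y}{|y|}\Big)\Big\}.$$
By homogeneity, $\{g_j=1\}$ meets each ray at most once and so is a null set. Hence $R=\mathbf 1\{g_j\ge1\}$ almost everywhere.

The sets $\{g_j\ge1\}$ decrease with $j$ and contain $A^\uparrow$. Suppose $x$ belongs to all of them. A limit point $y$ of the corresponding maximizers satisfies $x^\top y=|x||y|$ and $x^\top y\ge|y|^2$, so $x\in A^\uparrow$. Therefore, as $j\to\infty$,
$$\mathbb ER(\delta)-\mathbb ER(\delta')\to\mathbb P(\delta\in A^\uparrow)-\mathbb P(\delta'\in A^\uparrow).$$
Since $A\subseteq A^\uparrow$, this proves (3).

Finally, for fixed $j$, replace both families by increasing finite subfamilies with dense union. The two maxima converge pointwise, so the regrets converge almost everywhere. □

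Thus a noise is conservative exactly when $\delta_N$ is an inflation of $\delta_{N+1}$ for every $N$. Inflation preserves direction, and $Y_n=Y_N$ implies $\delta_n=\sqrt{N/n}\,\delta_N$. Writing TV for total variation distance, we therefore also obtain
$$\mathrm{TV}\Big(\frac{Y_N}{|Y_N|},\frac{Y_n}{|Y_n|}\Big)\le\ \sup\frac{B_{N,K}}D\ \le\mathrm{TV}(Y_N,Y_n).\tag{4}$$

### 3.2. Connection to Classical Comparison Theorems

The regret is the Bregman divergence $\mathrm{Br}_F(\theta^*,\hat\theta)$, where $\mathrm{Br}_F(s,t)=F(s)-F(t)-\nabla F(t)^\top(s-t)$. With its arguments exchanged, this divergence is convex in the error. Centered errors are then compared by the convex order (Blackwell, 1953; Strassen, 1965), in which sample means always improve with $N$. This underlies the reverse Kullback–Leibler result of Sellke & Yin (2025). Table 2 contrasts the two situations.

*Table 2. Two comparisons of estimation errors.*

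| | Convex loss | Regret |
|---|---|---|
| Divergence | $\mathrm{Br}_F(\hat\theta,\theta^*)$ | $\mathrm{Br}_F(\theta^*,\hat\theta)$ |
| Changes that never help | Mean-preserving spreads | Inflations |
| Log-concave laws for which data never hurt | All | Elliptical |

For scalar forecasts, Ehm et al. (2016) reduce comparison under all Bregman losses to a one-parameter family of threshold losses. Proposition 2 gives a multivariate criterion for a fixed true parameter. Iqbal & Rainforth (2026) study when information can hurt a given decision rule under a prior, whereas our comparison involves no prior and ranges over all problems.

## 4. Conservative Noise Distributions

We call $\xi$, with covariance $\Sigma$, *elliptical* if the law of $\Sigma^{-1/2}\xi$ is invariant under all orthogonal maps. Section 4.1 uses the following assumption, which every log-concave noise satisfies. Section 4.2 shows what happens without it.

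**Assumption 3.** *$\mathbb E e^{c|\xi|}<\infty$ for some $c>0$.*

We will use the Edgeworth expansion in total variation (Bhattacharya & Rao, 1976, Theorem 19.5). Suppose that $\xi$ has a density, mean zero, identity covariance and all moments. Let $\kappa_k(t)$ be the $k$-th cumulant of $t^\top\xi$, and define polynomials $P_j$ by the formal identity
$$\sum_{j\ge0}y^jP_j(t)=\exp\Big(\sum_{k\ge3}y^{k-2}\frac{\kappa_k(t)}{k!}\Big).$$
Let $\varphi$ be the standard normal density. Then, for every integer $s\ge3$, the density $\pi_N$ of $Y_N$ satisfies
$$\int(1+|x|^s)\Big|\pi_N-\sum_{j=0}^{s-2}N^{-j/2}P_j(-\partial)\varphi\Big|\,dx=o\big(N^{1-s/2}\big).\tag{5}$$

### 4.1. Exponential Tails

**Proposition 4 (Characterization).** *Suppose Assumption 3 holds.*

*(i) If $\xi$ is not elliptical, there is a problem with three strategies and $b=0$ with the following property. For every $K$ and every sufficiently large multiple $N$ of $K$, some $\theta^*$ gives $B_{N,K}>0$.*

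*(ii) If $\xi$ is elliptical, it is conservative if and only if the scalar $|\Sigma^{-1/2}\delta_N|$ is stochastically nonincreasing in $N$.*

*(iii) A log-concave noise is conservative if and only if it is elliptical.*

*Proof.* After a linear change of parameter, we may assume $\Sigma=I$.

(i) Suppose every $\kappa_k$ were constant on the unit sphere. Then all projections $u^\top\xi$ with $|u|=1$ would have the same moments, and by Assumption 3 the same law. The characteristic function of $\xi$ would be radial, contrary to the hypothesis. Hence some $\kappa_k$ is nonconstant on some great circle. By using only vectors $a(z)$ in the plane of that circle, we may assume $d=2$. Let $m\ge3$ be the least $k$ for which $\kappa_k$ is nonconstant on the circle.

The polynomials $P_1,\dots,P_{m-3}$ and $P_{m-2}-\kappa_m/m!$ are polynomials in $|t|^2$ without constant term. Their contributions to (5) are radial functions with integral zero, so they integrate to zero over every sector $S$ with apex at the origin. Consequently,
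$$\mathbb P(\delta_N\in S)=\int_S\varphi+N^{1-m/2}\big(J(S)+o(1)\big),\qquad J(S)=\frac1{m!}\int_S\kappa_m(-\partial)\varphi.\tag{6}$$

We claim that $J(S)\neq0$ for some narrow sector. Write
$$\kappa_m(t)=\sum_\ell|t|^{m-\ell}h_\ell(t),$$
where $h_\ell$ is a homogeneous harmonic polynomial of degree $\ell\le m$ and $m-\ell$ is even. By the choice of $m$, some $h_\ell$ with $\ell\ge1$ is nonzero.

Let $\varphi_v$ be the $\mathcal N(0,vI)$ density. Harmonicity gives $h_\ell(-\partial)\varphi_v=v^{-\ell}h_\ell\varphi_v$. Thus, for a unit vector $u$,
$$\int_0^\infty\big(h_\ell(-\partial)\varphi_v\big)(ru)\,r\,dr=c_\ell\,v^{-\ell/2}h_\ell(u),\qquad c_\ell>0.$$
The heat equation $\Delta\varphi_v=2\partial_v\varphi_v$ now yields
$$\int_0^\infty\big(\kappa_m(-\partial)\varphi\big)(ru)\,r\,dr=\sum_\ell c_\ell\Big[(2\partial_v)^{(m-\ell)/2}v^{-\ell/2}\Big]_{v=1}h_\ell(u).$$
The bracket is nonzero whenever $\ell\ge1$. The $h_\ell$ are orthogonal on the circle, so the right side is a continuous function of $u$ that is not identically zero. This proves the claim.

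After a rotation, the sector is $S=\{(y_1,y_2):y_1>c|y_2|\}$ with $c>0$. Let $a$ take the values $(1,0)$, $(0,c)$, $(0,-c)$, and let $\theta^*=(t,0)$. The expected true value of $\hat z$ is then $t\,\mathbb P(\theta^*+\delta_N\in S)$. By (1) and (6),
$$\lim_{t\to0}\frac{B_{N,K}}t=N^{1-m/2}\Big[\Big(\big(\tfrac K{K-1}\big)^{m/2-1}-1\Big)J(S)+o(1)\Big].$$
This is nonzero for large $N$. A small $t$ of the same sign gives $B_{N,K}>0$.

(ii) The direction of $\delta_N$ is uniform and independent of $|\delta_N|$. Hence $\delta_N$ is an inflation of $\delta_{N+1}$ exactly when $|\delta_N|$ stochastically dominates $|\delta_{N+1}|$. Apply Proposition 2.

(iii) By (i), it remains to verify the condition in (ii) for an even log-concave density $p$. This is the peakedness theorem of Proschan (1965) and Olkin & Tong (1988), for which we include a short proof.

Put $U=(\xi_1+\xi_2)/2$ and $V=(\xi_1-\xi_2)/2$. Given $V=v$, the density of $U$ is proportional to $p(u+v)p(u-v)$, which is even and log-concave. For nonnegative weights with $w_1+w_2>0$, write
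$$\sum_iw_i\xi_i=\Big((w_1+w_2)U+\sum_{i\ge3}w_i\xi_i\Big)+(w_1-w_2)V.$$
Given $V$, the first term has an even log-concave density. The mass that such a density gives to a ball is nonincreasing as the center moves away from the origin along a line (Anderson, 1955). So moving two weights closer together, with their sum fixed, makes $|\sum_iw_i\xi_i|$ stochastically smaller. Finitely many such moves lead from $(\frac1N,\dots,\frac1N,0)$ to $(\frac1{N+1},\dots,\frac1{N+1})$. □

Example 1 shows that three strategies cannot be reduced to two. By Maxwell's theorem, an orthogonally invariant vector with independent coordinates is Gaussian. Under Assumption 3, therefore, *the only conservative noises with independent coordinates are Gaussian*.

### 4.2. Heavier Tails

Strictly stable noise of index $\alpha\in(1,2)$ is conservative whatever its shape, since $\delta_N$ is distributed as $N^{1/\alpha-1}\xi$. This might suggest that the dividing line is finite variance. In fact, non-elliptical examples exist just short of exponential tails.

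**Proposition 5.** *For every $d\ge2$ and $\beta\in(0,1)$, there is a conservative, non-elliptical noise with $\mathbb Ee^{|\xi|^\beta}<\infty$.*

As in classical examples of distributions not determined by their moments, we alter a characteristic function away from the origin. The alteration must preserve the law of the direction of every sample mean, and also the ordering along every ray.

*Proof.* **Step 1: a radial law with a margin.** Let $(V_t)$ be a subordinator with drift one and Lévy tail $\nu(v,\infty)=v^{-2/3}e^{-v^\beta}$. Let $G\sim\mathcal N(0,I)$ be independent of it, and let $p_0$ be the density of $\sqrt{V_1}\,G$. The mean $\delta_N^0$ of $N$ samples from $p_0$ is distributed as $\sqrt{V_N}\,G/N$.

The variable $t^{-3/2}V_t$ has drift $t^{-1/2}$ and Lévy tail $v^{-2/3}\exp(-t^{3\beta/2}v^\beta)$. Both decrease in $t$. Generating the jumps from one Poisson process by inverting these tails shows that $t^{-3/2}V_t$ is stochastically nonincreasing. Hence
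$$\mathbb P(|\delta_{N+1}^0|>r)\le\mathbb P(|\delta_N^0|>\gamma_Nr),\qquad\gamma_N=(1+1/N)^{1/4}\ge1+\frac1{6N}.\tag{7}$$

Put $\beta'=\beta/(2-\beta)<\beta$. Young's inequality gives $(\sqrt{V_1}|G|)^\beta\le V_1^{\beta'}+\beta|G|^2/2$. The submultiplicative function $e^{v^{\beta'}}$ is $\nu$-integrable on $(1,\infty)$, so $\mathbb Ee^{V_1^{\beta'}}<\infty$ (Sato, 1999, Theorem 25.3). Thus $\int e^{|x|^\beta}p_0<\infty$.

For $v\ge1$ we have $\mathbb P(V_1>v)\ge1-e^{-\nu(v,\infty)}\ge\nu(v,\infty)/2$. By the Cauchy–Schwarz inequality,
$$(2\pi)^{d/2}p_0(x)\ge e^{-|x|^2/(2v)}\,\mathbb E\big[V_1^{-d/2};V_1>v\big]\ge e^{-|x|^2/(2v)}\,\frac{\mathbb P(V_1>v)^2}{\mathbb EV_1^{d/2}}.$$
Fix $\alpha$ with $2\beta/(1+\beta)<\alpha<1$, and set $w(x)=e^{|x|^\alpha}$. Taking $v=(1+|x|)^{2/(1+\beta)}$ shows that $p_0\ge c/w$ for some $c>0$. Since $w(x-y)\le w(x)w(y)$, induction gives a constant $c_0>0$ with
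$$p_0^{*N}\ge c_0^N/w\qquad(N\ge1).\tag{8}$$

**Step 2: the alteration.** The norm $\|g\|=\|w^3g\|_\infty+\|w^3g\|_1$ is submultiplicative under convolution. Fix $s\in(1,1/\alpha)$, and let $\hat g$ denote the Fourier transform. Suppose that
$$\|\partial_i^j\hat g\|_1\le\tau C^j(j!)^s\quad\text{for all }i\le d,\ j\ge0.\tag{9}$$
Then $|x_i|^j|g(x)|\le\tau C^j(j!)^s$. Optimizing over $i$ and $j$ gives $|g(x)|\le C'\tau e^{-c|x|^{1/s}}$, and hence $\|g\|=O(\tau)$.

Let $\chi$ be a radial Gevrey cutoff of order $s$. That is, $\chi=1$ on $|\omega|\le1$, $\chi=0$ on $|\omega|\ge2$, and $|\partial_i^j\chi|\le C^{j+1}(j!)^s$. Write $\chi_L=\chi(\cdot/L)$ and $M=\mathrm{diag}(\frac12,1,\dots,1)$. For $L\ge5$ and $\lambda>0$, define real even functions by
$$\hat g_1=\hat p_0(1-\chi_L)\chi_{2L},\qquad\hat g_2=\hat p_0(1-\chi_L),\qquad\hat g_3(\omega)=\lambda(\chi_{8L}-\chi_{4L})(M\omega),$$
$$\hat p=\hat p_0\chi_{2L}+\hat g_3.$$
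The two terms of $\hat p$ have product zero. Considering $|\omega|\le2L$ and $|\omega|\ge2L$ separately, we obtain
$$e_N:=p^{*N}-p_0^{*N}=g_1^{*N}-g_2^{*N}+g_3^{*N}.$$
Each term on the right has integral zero and is a function of $|x|$ alone or of $|M^{-1}x|$ alone. It follows that
$$\int_0^\infty e_N(tu)\,t^{d-1}dt=0\qquad\text{for all }N\text{ and all unit vectors }u.\tag{10}$$

Next we make $e_N$ small. We have $\hat p_0(\omega)=\mathbb Ee^{-V_1|\omega|^2/2}$ with $V_1\ge1$. If $|\omega|\ge5$ and one coordinate is shifted by a complex number of modulus at most one, the real part of $\sum_k\omega_k^2$ remains at least $|\omega|^2/2$. Cauchy's estimate then gives $|\partial_i^j\hat p_0(\omega)|\le j!\,e^{-|\omega|^2/4}$.

By the Leibniz rule, $g_1$ and $g_2$ satisfy (9) with $C$ independent of $L$ and with $\tau\to0$ as $L\to\infty$. For fixed $L$, the function $g_3$ satisfies (9) with $\tau=O(\lambda)$. Given $\epsilon\in(0,1)$, we can therefore choose $L$ and then $\lambda$ so that all three norms are at most $\epsilon$. Then
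$$|e_N|\le3\epsilon^Nw^{-3}\qquad(N\ge1).\tag{11}$$

If $3\epsilon<c_0$, then (8) and (11) show that $p$ is a positive even density. It has the required moment because $\alpha>\beta$. Its covariance is a multiple of $I$, since $\hat p=\hat p_0$ near zero. As $\hat g_3$ is not radial, $p$ is not elliptical.

**Step 3: comparison along rays.** Put
$$T_N(u,r)=\int_{Nr}^\infty p^{*N}(tu)\,t^{d-1}dt,$$
and define $T_N^0$ in the same way from $p_0$. By (10), the direction of $\delta_N$ is uniform for every $N$. Hence $T_N(u,r)$ is a fixed multiple of the conditional probability that $|\delta_N|>r$ given the direction $u$.

Let $y=Nr$. By (7) and (8),
$$T_N^0-T_{N+1}^0\ge\int_y^{\gamma_Ny}c_0^Ne^{-t^\alpha}t^{d-1}dt\ge\frac{c_0^N}{6N}\,y^de^{-2y^\alpha}.$$
By (10) and (11),
$$|T_N-T_N^0|\le3\epsilon^N\min\Big\{y^d,\int_y^\infty e^{-3t^\alpha}t^{d-1}dt\Big\}\le C_1\epsilon^Ny^de^{-2y^\alpha},$$
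where $C_1$ depends only on $d$ and $\alpha$. Since $(N+1)r\in[y,2y]$, the difference $|T_{N+1}-T_{N+1}^0|$ obeys the last bound with an extra factor $2^d$.

Choose $\epsilon$ so small that $(1+2^d)C_1\epsilon^N\le c_0^N/(6N)$ for all $N\ge1$. Then $T_{N+1}\le T_N$ everywhere. Using a common direction and a common conditional quantile for the radius couples $\delta_N$ as an inflation of $\delta_{N+1}$. □

## 5. Size of the Optimistic Bias

The counterexamples in Proposition 4 have a small bias. We now show that the effect can be large in high dimension.

**Assumption 6.** *The coordinates of $\xi$ are i.i.d. with a fixed non-Gaussian density that has mean zero, variance one and all moments. The number $K$ is fixed.*

Let $m\ge3$ be the least order beyond two at which a coordinate has a nonzero cumulant, and call this cumulant $\kappa$. Such an order exists because the Gaussian law is determined by its moments. Put $\tau_N=N^{1-m/2}$. In this section, $\pi_N$ is the density of *one coordinate* of $Y_N$, and constants depend only on $K$ and the coordinate law.

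Let $H_m$ be the monic Hermite polynomial for $\varphi$, and let $Q=\kappa H_m/m!$. Applying (5) with $s=2m-2$ gives
$$\int(1+x^2)|\pi_N-\tilde\pi_N|\,dx=o(\tau_N^2),\qquad\tilde\pi_N=(1+\tau_NQ_N)_+\,\varphi,\tag{12}$$
where the polynomials $Q_N$ have bounded degree and converge coefficientwise to $Q$. Taking the positive part can only reduce the error, since $\pi_N\ge0$.

### 5.1. Bias Relative to the Range of True Values

**Proposition 7.** *Under Assumption 6, as $N\to\infty$ and uniformly in $d$,*
$$\sup\frac{B_{N,K}}D=2\Phi\Big(\frac{|\kappa|\sqrt d\,(\tau_n-\tau_N)}{2\sqrt{m!}}\Big)-1+o(1),$$
*where the supremum is over instances with $D>0$ and $\Phi$ is the standard normal distribution function.*

*Proof.* By passing to subsequences, we may assume $\sqrt d\,\tau_N\to t\in[0,\infty]$. The left side lies in $[0,1]$. It is nondecreasing in $d$, because a problem may ignore coordinates. It therefore suffices to treat $0<t<\infty$.

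Use $(\sqrt x-\sqrt y)^2\le|x-y|$ and $|\sqrt{(1+y)_+}-1|\le|y|$. By (12) and dominated convergence,
$$\sqrt d\,(\sqrt{\pi_N}-\sqrt\varphi)\to\tfrac12tQ\sqrt\varphi\quad\text{in }L^2.$$
This is differentiability in quadratic mean. It implies (van der Vaart & Wellner, 1996, Lemma 3.10.11) that, for $X\sim\mathcal N(0,I_d)$,
$$\sum_{i=1}^d\log\frac{\pi_N}{\varphi}(X_i)=\mu T(X)-\frac{\mu^2}2+o_P(1),\qquad T(x)=\frac{\sum_iH_m(x_i)}{\sqrt{d\,m!}},$$
where $\mu=t\kappa/\sqrt{m!}$. The same holds for $\pi_n$ with $\mu'=\mu\tau_n/\tau_N$.

The statistic $T(X)$ is asymptotically standard normal. Both likelihood ratios, and their limits in law, are nonnegative with mean one, so the ratios are uniformly integrable. Hence
$$\mathrm{TV}(Y_N,Y_n)\to\mathrm{TV}\big(\mathcal N(\mu,1),\mathcal N(\mu',1)\big)=2\Phi(|\mu-\mu'|/2)-1.$$

By (4), it remains to attain this limit using directions only. Set $\tilde T(x)=T(\sqrt d\,x/|x|)$, and write $\sqrt d/|X|=1+e$, where $e=O_P(d^{-1/2})$. Then
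$$\tilde T(X)-T(X)=\sum_{k=1}^m\frac{e^k}{k!\sqrt{d\,m!}}\sum_{i=1}^dX_i^kH_m^{(k)}(X_i).$$
For $k=1$, the summands have mean $m\,\mathbb E[X_1H_{m-1}(X_1)]=0$, so the inner sum is $O_P(\sqrt d)$. For $k\ge2$, it is $O_P(d)$. Thus $\tilde T(X)-T(X)=o_P(1)$.

By uniform integrability, $\tilde T(Y_N)$ and $\tilde T(Y_n)$ converge in law to $\mathcal N(\mu,1)$ and $\mathcal N(\mu',1)$. The event $\{\tilde T>(\mu+\mu')/2\}$ depends only on direction and gives the matching lower bound. □

The worst-case relative bias therefore tends to zero if $d\ll N^{m-2}$ and to one if $d\gg N^{m-2}$. The transition occurs at $d\asymp N$ for centered exponential noise, and at $d\asymp N^2$ for uniform or Laplace noise.

### 5.2. Bias Relative to the Standard Error

A large relative bias would matter little if $D$ were always far below the sampling noise. We therefore normalize by requiring $|a(z)|\le1$, so that the estimated value of each fixed strategy has standard error at most $N^{-1/2}$.

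**Proposition 8.** *Under Assumption 6, there are constants $c,C>0$ such that, for $N\ge C$ and $d\ge CN^{m-2}$,*
$$c\sqrt{\frac d{N^{m-1}}}\le\sup_{|a|\le1}B_{N,K}\le C\sqrt{\frac d{N^{m-1}}}.$$

*Proof.* **Upper bound.** The quadratic Wasserstein distance satisfies $W_2(\pi_N,\varphi)=O(\tau_N)$. This is known (Bobkov, 2018), and can be derived from (12) as follows.

Let $\bar\pi_N$ be $\tilde\pi_N$ divided by its mass, which is $1+o(\tau_N^2)$. Leaving the common mass in place gives
$$W_2^2(\pi_N,\bar\pi_N)\le2\int x^2|\pi_N-\bar\pi_N|=o(\tau_N^2).$$
The inequality $W_2^2(\cdot,\varphi)\le2\,\mathrm{KL}(\cdot\,\|\varphi)$ of Talagrand (1996) gives
$$W_2^2(\bar\pi_N,\varphi)\le2\int(\bar\pi_N/\varphi-1)^2\varphi=O(\tau_N^2).$$

Coupling coordinate by coordinate, we obtain $\mathbb E|Y_N-Y_n|=O(\sqrt d\,\tau_N)$. Inequality (2) with $\gamma=\sqrt{N/n}$ then yields
$$B_{N,K}\le\frac{2\,\mathbb E|Y_N-Y_n|}{\sqrt N-\sqrt n}=O\big(\tau_N\sqrt{d/N}\big).$$

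**Lower bound.** Choose a smooth compactly supported $\psi$ with $|\psi|,|\psi'|,|\psi''|\le\frac18$ and $\int\psi Q\varphi<0$. Put $\psi_k=\int\psi\pi_k$ and $\zeta=\psi_N-\psi_n$. By (12), $\zeta$ is positive and of order $\tau_N$ for large $N$. Define
$$G(v)=\frac1d\sum_{i=1}^d\psi(\sqrt d\,v_i)-\psi_n,\qquad g(x)=|x|\,G(x/|x|).$$
We have $|G|\le\frac14$, $|\nabla G|\le\frac18$ and $\|\nabla^2G\|_{\mathrm{op}}\le\frac18$.

The homogeneous function $h(x)=|x|/2+g(x)$ therefore satisfies $h+h''\ge0$ along every unit-speed great circle, and so it is convex. Since $h(x)\le|x|$, it is the support function of a compact convex subset $A_1$ of the unit ball. Let $A_0$ be the centered ball of radius $\frac12$.

Take $\theta^*=0$, let $Z$ be the disjoint union of $A_0$ and $A_1$, and set $a(z)=z$. Let $b=0$ on $A_0$ and $b=-D$ on $A_1$, where $D=\frac\zeta2\sqrt{d/N}$. Then $R=D\,\mathbf 1\{g>D\}$ almost everywhere.

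For $k\in\{n,N\}$, put $v_k=Y_k/\sqrt d$. The variable $G(v_k)$ has mean $\psi_k-\psi_n$ and variance at most $1/d$. Moreover,
$$|g(v_k)-G(v_k)|\le\big||v_k|-1\big|\le\big||v_k|^2-1\big|,$$
and the coordinates of $Y_k$ have uniformly bounded fourth moments. Hence
$$\mathbb E|g(v_N)-\zeta|+\mathbb E|g(v_n)|=O(d^{-1/2}).$$

With $N$ samples, $A_1$ is chosen when $g(v_N)>\zeta/2$. With $n\ge N/2$ samples, it is chosen only if $g(v_n)\ge\zeta/3$. By Markov's inequality, the first event has probability $1-O(1/(\zeta\sqrt d))$ and the second has probability $O(1/(\zeta\sqrt d))$. For $d\ge CN^{m-2}$ with $C$ large, (1) gives $B_{N,K}\ge D/2$. □

Suppose $d\gg N^{m-2}$ in this instance. With probability tending to one, all $K$ strategies computed during cross-validation are truly optimal, while $\hat z$ has the worst feasible value $-D$. Each validation error has standard deviation at most $\sqrt{K/N}=o(D)$. Cross-validation thus reports the optimal value up to $o_P(D)$, and it is wrong by an unbounded number of standard errors. For elliptical log-concave noise, its bias is nonpositive in every dimension.

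## 6. Conclusion

Cross-validation is pessimistic in every predictive optimization problem exactly when removing data inflates the error along its own direction. Among log-concave distributions this characterizes the elliptical ones, and the necessity of ellipticity ends at exponential tails. For i.i.d. non-Gaussian coordinates, the first nonzero higher cumulant determines the dimension at which the worst-case optimism becomes substantial.

Our results on cross-validation concern sample means of data with a density, and the large biases of Section 5 occur in specially constructed problems. It remains open to obtain a similar characterization for regression estimators, and to determine how much of this bias can arise in standard pricing and portfolio models.
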